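# Rationing Deployments: How Often Online Performative Optimization Must Change Its Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing a deployed policy often costs more than collecting data under it. In stateful performative optimization, policy gradients attain $\tilde O(\sqrt T)$ regret under regularity, a uniform Poisson inverse bound, and exact gradient domination, using on the order of $T/\log T$ deployments. We show how far this count can be reduced under the same assumptions, for a fixed number $p$ of policy parameters. For $p\ge3$, order $(\log T)^{p/(p+2)}$ deployments in expectation are necessary for $\tilde O(\sqrt T)$ regret, and this number suffices up to a factor $O((\log\log T)^{1/(p+2)})$. With a constant expected budget $k$, the minimax regret exponent exceeds $1/2$ by order $k^{-4/p}$, up to a power of $\log k$. With a constant hard cap $k$ and $p\ge2$, the excess is $\Theta(k^{-2/(p-1)})$. The lower bounds hold even for a known, scalar, contracting population.

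## 1 Introduction

A decision rule can change the population that it serves (Perdomo et al., 2020), and the change can persist (Brown et al., 2022). Chen et al. (2026) show that such a rule can be learned along one trajectory with $O(\sqrt T\log^2T)$ regret, provided that the Poisson inverse is uniformly bounded and the Frank–Wolfe gap dominates the reward gap. Their method replaces the policy every $O(\log T)$ interactions. An organization that must test and approve each release cannot follow this schedule.

In stochastic bandits and episodic tabular reinforcement learning, $O(\log\log T)$ switches preserve $\tilde O(\sqrt T)$ regret. The same might be expected here. Bounded scores on a compact domain make all policies overlap, the effect of the past fades quickly, and every stationary point is optimal. We therefore ask:

*How many deployments does $\tilde O(\sqrt T)$ regret require under these assumptions, and what is lost with fewer?*

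The answer depends on how far one deployment can see. Effects of size $T^{-1/2}$ can depend on the last $\Theta(\log T)$ actions. Evaluating a policy at parameter distance $\rho$ therefore inflates the variance by $T^{\Theta(\rho^2)}$. A learner that tolerates this loss is performing local search at resolution $\rho$, with one query per deployment.

Two obstacles separate this observation from a theorem. For upper bounds, a poor policy must be withdrawn before it causes much regret, although its gap is unknown. For lower bounds, the hard objective may have no saddle points, and it must satisfy gradient domination with a fixed constant after averaging over random actions.

Our contributions, for fixed $p$ and under the assumptions of Section 3, are the following.

- **A deployment threshold.** For $p\ge3$, regret $\sqrt T\log^5T$ is attainable with $O((\log T)^{p/(p+2)}(\log\log T)^{1/(p+2)})$ expected deployments. With $c(\log T)^{p/(p+2)}$ expected deployments, for a small constant $c$, the minimax regret is at least $\sqrt T\exp(c(\log T)^{(p-2)/(p+2)})$.
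- **The cost of a smaller budget.** Below this threshold, an expected budget $k$ gives minimax regret between $T^{1/2+ck^{-4/p}}$ and $T^{1/2+C(k^{-2}\log 2k)^{2/p}}\log^5T$.
- **The cost of a hard cap.** For $p\ge2$ and a constant cap $k$ that may never be exceeded, the minimax regret is $T^{1/2+\Theta(k^{-2/(p-1)})}$. For $p\ge3$ and large $k$, a cap is thus polynomially worse than the same budget in expectation.

The lower bounds require the common bound on the structural constants to exceed a number depending on $p$. The upper bounds are statistical, and their computation is exponential in $p$.

## 2 Related Work

**Deployments in performative prediction.** Mendler-Dünner et al. (2020) compare frequent and infrequent deployment when seeking a stable model. Farina and Perdomo (2026) find stable mixtures for convex losses with $\tilde O(p\log(1/\varepsilon))$ deployments, and nearly match this count at high accuracy. Jagadeesan et al. (2022) derive confidence bounds for undeployed models. These works consider populations without memory. Our model and benchmark are those of Chen et al. (2026), who do not restrict deployments.

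**Limited switching.** Doubly logarithmic switching suffices in stochastic bandits (Cesa-Bianchi et al., 2013) and episodic tabular problems (Qiao et al., 2022). In bandits, the excess regret exponent decays exponentially in the number of batches or switches (Gao et al., 2019; Simchi-Levi and Xu, 2019). Ruan et al. (2021) obtain a polynomial decay for linear bandits with adversarial contexts. Our hard environments are time-homogeneous, and the difficulty comes from population memory.

**Off-policy evaluation.** Hu and Wager (2023) importance-weight a logarithmic window of past actions and show that the resulting polynomial loss is unavoidable in mixing partially observed systems. Lemmas 4.1 and 6.2 are local versions of these two phenomena. Selecting policies by lower confidence bounds is the pessimism principle (Jin et al., 2021).

**Local search.** We use the random warm start of Aldous (1983) and the separator method and adversary of Llewellyn et al. (1989). Our randomized lower bound adapts the paired paths of Aaronson (2006) and the clock of Zhang (2006), who proves the bound $\Theta(n^{p/2})$ on $[n]^p$ for $p\ge4$. The multiscale path follows the idea of unpredictable walks (Benjamini et al., 1998; Häggström and Mossel, 1998). Related tools give fixed-dimensional bounds for stationary points (Vavasis, 1993; Bubeck and Mikulincer, 2020; arXiv:2612.42959). Those results count oracle calls. Here a deployment carries noisy information about every policy, and the resolution of the search is set by the regret.

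## 3 Problem Formulation

**Interaction model.** Outcomes and actions lie in compact metric spaces. The hidden population $\mu_t$ lies in a compact set $\mathcal D$ of outcome distributions, with the Wasserstein metric $W_1$. At time $t$, the learner selects $\psi_t$ in a compact convex set $\Theta\subset\mathbb R^p$. It observes the empirical distribution $\hat\mu_t$ of a fixed number of samples from $\mu_t$ and draws $A_t\sim\pi_{\psi_t}(\cdot\mid\hat\mu_t)$. It receives $R_t\in[0,1]$ with conditional mean $\mathsf r(\mu_t,A_t)$, and the population moves to $\mu_{t+1}=F(\mu_t,A_t)$.

Write $P_\theta$, $\bar r_\theta$, and $J(\theta)$ for the transition operator, expected one-step reward, and long-run average reward of a fixed parameter. Set $J^*=\max_\Theta J$, $\Delta=J^*-J$, and $\mathrm{Reg}_T=TJ^*-\sum_{t<T}R_t$. We use the assumptions of Chen et al. (2026), with one bound $C_0\ge1$ for all constants.

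**Assumption 1** (Environment). *The maps $F$ and $\mathsf r$ are $C_0$-Lipschitz in each argument. The sets $\mathcal D$ and $\Theta$ have diameter at most $C_0$.*

**Assumption 2** (Policy). *Near $\Theta$, the policy densities have a common support and are twice continuously differentiable in $\mathcal L^1$. The score and log-density Hessian have norm at most $C_0$. The action law, in $W_1$, and the density gradient, in $\mathcal L^1$, are $C_0$-Lipschitz in the observation.*

**Assumption 3** (Poisson inverse). *For every $\theta\in\Theta$, the operator $I-P_\theta$ has an inverse of norm at most $C_0$ on Lipschitz functions modulo constants.*

**Assumption 4** (Exact gradient domination). *On $\Theta$, $\Delta(\theta)\le C_0\,\mathcal G(\theta)$, where $\mathcal G(\theta)=\max_{v\in\Theta}\langle\nabla J(\theta),v-\theta\rangle$.*

**Deployment budgets.** The number of deployments is $K=1+\#\{1\le t<T:\psi_t\ne\psi_{t-1}\}$. The learner knows $T$, $C_0$, $\Theta$, and the policy family. Let $\mathfrak R_{\rm avg}(T,k)$ be the minimax expected regret, over instances satisfying Assumptions 1–4, among learners with $\mathbb EK\le k$ on every instance. Define $\mathfrak R_{\rm cap}(T,k)$ likewise for learners with $K\le k$ on every history.

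Throughout, $\ell=\log T$ and $T$ is sufficiently large. The positive constants $c,C$ depend only on $p$ and $C_0$, and $B(\theta,r)$ is a closed Euclidean ball.

**Facts from earlier work.** Let $\bar s=\lceil4C_0\rceil$ and $Q_\theta=\bar s^{-1}\sum_{i=1}^{\bar s}P_\theta^i$. Under Assumptions 1–3, Lemmas 5.1, 7.2, and 7.3 of Chen et al. (2026) show that $J$ and $\nabla J$ are $C$-Lipschitz and that

$$\|Q_\theta^b\bar r_\theta-J(\theta)\|_\infty\le C2^{-b}\quad(b\ge1),\tag{1}$$

$$\Big|\mathbb E\,\mathrm{Reg}_T-\mathbb E\sum_{t<T}\Delta(\psi_t)\Big|\le C\,\mathbb EK.\tag{2}$$

## 4 Learning from One Deployment

We first quantify what a deployment reveals about other policies. We then use gradient domination to decide when the deployment should end. Appendix A proves the three lemmas of this section.

### 4.1 Evaluating nearby policies

**Lemma 4.1** (Evaluation at a distance). *There is a constant $C_1$ such that the first $n\le T$ steps of a deployment of $\theta$ determine an upper semicontinuous estimate $\hat J_n$ with the following property. Given the preceding history, with probability at least $1-T^{-4}$,*

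$$|\hat J_n(\vartheta)-J(\vartheta)|\le e_n(\|\vartheta-\theta\|)\quad\text{for all }\vartheta\in\Theta,\qquad e_n(r):=C_1\ell\,e^{C_1\ell r^2}n^{-1/2}.$$

Let $\mathcal E$ be the event that this bound holds at every step of every deployment. A union bound gives $\Pr(\mathcal E)\ge1-T^{-2}$.

### 4.2 Consequences of gradient domination

**Lemma 4.2** (Local improvement and connectedness). *Let $\beta=C_0^{-2}$.*

*(i) For every $\theta\in\Theta$ and $r>0$, some $\vartheta\in\Theta\cap B(\theta,r)$ satisfies $\Delta(\vartheta)\le e^{-\beta r}\Delta(\theta)$.*

*(ii) For every $a>0$, the set $\{\Delta\le a\}$ is connected.*

By (i), the improvement available near a policy measures its unknown gap. This gives a stopping rule.

### 4.3 Probes

Fix a radius $r_*\ge\ell^{-1/2}$. With $C_2=2(C_1+1)$, define a regret allowance and an accuracy floor by

$$\mathcal B=\ell^3\sqrt T\,e^{C_2\ell r_*^2/2},\qquad\epsilon(r)=\ell^6e^{C_2\ell r^2}/\mathcal B.$$

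Thus $\epsilon(r_*)=\mathcal B/T$. We may assume $\mathcal B\le T$, since our regret bounds are otherwise trivial.

A *probe* at $\theta$ deploys $\theta$ until the first $n$ with $nI_n\ge\mathcal B$, where

$$I_n=\max_{\Theta\cap B(\theta,\ell^{-1/2})}\hat J_n-\hat J_n(\theta)-2e_n(\ell^{-1/2}).$$

If this does not happen, the probe runs to the horizon. The learner keeps a lower confidence function $\underline J$, initially zero. A completed probe replaces it by $\max\{\underline J,\hat J_n-e_n(\|\cdot-\theta\|)\}$. Write $\bar\Delta=J^*-\underline J$. This certified gap is at most one and decreases over time. On $\mathcal E$, it is at least $\Delta$.

**Lemma 4.3** (Cost and information of a probe). *On $\mathcal E$, each probe adds at most $C\sqrt\ell\,\mathcal B$ to $\sum_t\Delta(\psi_t)$. A probe at $\theta$ is completed only if $\Delta(\theta)\ge\epsilon(r_*)$. After its completion, for all $r\ge0$ and $\vartheta\in\Theta\cap B(\theta,r)$,*

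$$\bar\Delta(\vartheta)\le\Delta(\vartheta)+\ell^{-1}e^{-\ell r^2}\sqrt{\epsilon(r)\Delta(\theta)}.\tag{3}$$

Consequently, by (2), a learner that makes at most $\ell$ probes in expectation has

$$\mathbb E\,\mathrm{Reg}_T\le C\ell^{9/2}\,T^{1/2+C_2r_*^2/2}.\tag{4}$$

It remains to reach the floor $\epsilon(r_*)$ with few probes.

## 5 Regret with Few Deployments

The algorithms combine two operations: searching a small cell, and probing the best certified policy. The proofs for this section are in Appendix B.

### 5.1 Resolving cells and climbing

Enclose $\Theta$ in a root cube whose diameter is a power of two between $1$ and $C$. A *cell of scale $r$* is a nonempty intersection of $\Theta$ with a closed dyadic subcube of diameter $r$. Put $\Delta_Z=\min_Z\Delta$. To *resolve* $Z$, make $\lceil3C_2\rceil+1$ successive probes, each at a current maximizer of $\underline J$ on $Z$. A cell is always resolved after its ancestors.

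**Lemma 5.1** (Resolved cells). *On $\mathcal E$, once a cell $Z$ of scale $r$ is resolved,*

$$\bar\Delta\le\Delta+2\ell^{-1}\max\{\Delta_Z,\epsilon(r)\}\quad\text{on }Z.\tag{5}$$

A *climb* is a probe at a maximizer of $\underline J$ on $\Theta$. Let $a=\min_\Theta\bar\Delta$. To *survey* a family of cells, resolve them and their ancestors, and then climb once.

**Lemma 5.2** (Climbs and surveys). *Let $r\in[\ell^{-1/2},1]$. On $\mathcal E$, a completed climb that starts with $a\ge\epsilon(r)$ multiplies $a$ by at most $e^{-\beta r/2}$. After a completed survey of cells of scale $r$,*

$$a<\max\{\min\nolimits_Z\Delta_Z,\ \epsilon(r)\},\tag{6}$$

*where $Z$ ranges over the surveyed family.*

### 5.2 Algorithms and expected regret

Both algorithms use a dyadic scale $\rho\in[\ell^{-1/2},1/2]$ and stop at the horizon.

---

**Algorithm 1** Search with an expected budget

1. Draw $q=\lceil(\rho^{-p}/\log(1/\rho))^{1/2}\rceil$ cells of scale $\rho$ independently and uniformly, and survey them.
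2. Climb repeatedly.

---

**Algorithm 2** Search with a hard cap

1. Start with the root cube.
2. While the current cube has diameter above $\rho$, survey the cells of scale $\rho$ that meet its bisecting hyperplanes inside the cube. Then pass to a child containing a maximizer of $\underline J$, or to any child if there is none.
3. Survey the cell of the final cube, if it is nonempty, and then climb repeatedly.

If the cap is reached at any point, keep the current policy.

---

The random cells in Algorithm 1 leave about $\rho^{-p}/q$ better cells to visit. The hyperplanes in Algorithm 2 meet $O(\rho^{1-p})$ cells. In both cases, $O(\ell\rho)$ further climbs remove the factor $T^{O(\rho^2)}$ from the regret.

**Theorem 5.3** (Expected budget). *Let $p\ge3$. Under Assumptions 1–4, for all $k\ge1$,*

$$\mathfrak R_{\rm avg}(T,k)\le T^{1/2+C(k^{-2}\log2k)^{2/p}}\ell^5.$$

*If $k\ge C\ell^{p/(p+2)}(\log\ell)^{1/(p+2)}$, then $\mathfrak R_{\rm avg}(T,k)\le\sqrt T\,\ell^5$.*

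**Theorem 5.4** (Hard cap). *Let $p\ge2$. Under Assumptions 1–4, for all $k\ge1$,*

$$\mathfrak R_{\rm cap}(T,k)\le T^{1/2+Ck^{-2/(p-1)}}\ell^5.$$

*If $k\ge C\ell^{1-1/p}$, then $\mathfrak R_{\rm cap}(T,k)\le\sqrt T\,\ell^5$.*

## 6 An Environment That Reveals Only Nearby Policies

We now fix one policy family and one response map, and vary only the reward. Let $p\ge2$. Appendix C proves the two lemmas of this section.

### 6.1 Population, policy, and reward

Take $\Theta=[-\frac14,\frac14]^p$ and actions in $\{-\frac12,\frac12\}^p$, with the discrete metric. The policy ignores the observation and draws independent coordinates with mean vector $\theta$. Number the actions by $\iota(A)\in\{0,\dots,2^p-1\}$ and put $b_p=2^{p+1}$. The population is Bernoulli$(x_t)$, with $x_t\in[0,1]$ and

$$x_{t+1}=(x_t+2\iota(A_t))/b_p,\qquad x_0=0.$$

Regard action number zero as having been played before time zero. Let $L=\lfloor\frac14\log_{b_p}T\rfloor$. Different values of the last $L$ actions place $x_t$ in intervals separated by at least $b_p^{-L}\ge T^{-1/4}$.

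Let $n\in\{0,\dots,L\}^p$ count the positive entries among the last $L$ actions, coordinate by coordinate. With $U$ uniform on $[0,1]^p$, put $Y=(n+U)/(L+1)-\frac12\mathbf 1$. Given a function $g\ge0$ on $[-\frac12,\frac12]^p$ and $\gamma>0$ with $\gamma\max g\le T^{-1/4}$, let the reward be Bernoulli with mean

$$\tfrac12-\gamma\,\mathbb E[g(Y)\mid n].$$

By the separation of the intervals, this mean extends to a 1-Lipschitz function of $x_t$. The operator $P_\theta$ contracts Lipschitz seminorms by $1/b_p$. Hence Assumptions 1–3 hold with constants depending only on $p$. The objective is

$$J(\theta)=\tfrac12-\gamma\bar g(\theta),\qquad\bar g(\theta):=\mathbb E_\theta\,g(Y).$$

The function $\bar g$ is the Kantorovich polynomial of $g$. Population samples carry no information about $g$.

### 6.2 Landscapes

To obtain gradient domination, we require descent directions that remain valid on small balls. Fix $c_0=1/(800\sqrt p)$. An $e^H$-Lipschitz function $\Phi:[-\frac12,\frac12]^p\to[0,H]$ is an *$(r,H)$-landscape with bottom $y^*$* if:

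- **(L1)** $B(y^*,8r)\subset\Theta$, and $\Phi(y)=\|y-y^*\|$ on this ball.
- **(L2)** For every $\theta\in\Theta$ with $\|\theta-y^*\|\ge4r$, some unit vector $v$ satisfies $\theta+c_0v\in\Theta$ and, almost everywhere on $B(\theta,r)$,
$$-\langle v,\nabla\Phi\rangle\ge c_0\max\{1,\|\nabla\Phi\|\}.$$

The associated reward uses $g=\chi(\Phi)$, where $\chi(u)=u^2$ for $u\le1$ and $\chi(u)=e^{2u-2}$ for $u\ge1$. Note that $\chi'\ge2\chi$ and $g\le e^{2H}$.

**Lemma 6.1** (Gradient domination after averaging). *There is $c_1=c_1(p)>0$ such that, if*

$$r\le c_1,\qquad H+\log L\le c_1r^2L,\tag{7}$$

*then every $(r,H)$-landscape gives $\Delta\le2c_0^{-2}\mathcal G$ on $\Theta$. Moreover, $\Delta(\theta)\ge c_1\gamma r^2$ whenever $\|\theta-y^*\|\ge4r$.*

### 6.3 Locality of information

For $\rho\in[2\sqrt p/L,1]$, choose

$$\gamma=T^{-1/2}\exp\big(\rho^2L/(8p)-2H\big).\tag{8}$$

Then $\gamma e^{2H}\le T^{-1/4}$, as required. In the next lemma, the function used for the reward may depend on the history through the choice of $\psi_t$.

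**Lemma 6.2** (Distant changes are invisible). *Run one learner twice, using functions $g_t$ and $g_t'$ with values in $[0,e^{2H}]$. Let $\sigma\le T$ be a stopping time for $(\psi_t)$. Suppose that $g_t=g'_t$ on $B(\psi_t,\rho)$ for $t<\sigma$, and that $\mathbb EK\le\ell$ in the first run. The laws of the two histories, stopped after choosing $\psi_\sigma$ or at the horizon, differ in total variation by at most*

$$\delta_T=C\big(e^{-\rho^2L/(4p)}+\ell^2T^{-1/2}\big)^{1/2}.$$

## 7 Deployment Lower Bounds

In this section, $C_0$ exceeds a constant depending only on $p$, so that the environments of Section 6 are admissible. The bounds hold even if the learner knows $F$ and observes $\mu_t$. Appendix D contains the proofs.

### 7.1 Expected budgets

We hide a thin valley inside a known coiled tube. Outside the valley, descent leads back to its entrance. Inside, descent leads forward along an unpredictable path.

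**Proposition 7.1** (A hidden valley). *Let $p\ge3$. There is $\eta=\eta(p)\in(0,1/8]$ with the following property. For every large integer $N$, put $M=2^{N(p-1)}$ and $\rho=M^{-2/p}$. There are a number $H\le CM\rho$ and exchangeable random pairs $(\Phi,\mathcal W)$ and $(\Phi',\mathcal W')$ such that:*

*(i) $\Phi$ is an $(\eta\rho,H)$-landscape whose bottom lies in the set $\mathcal W$;*

*(ii) $\Phi=\Phi'$ outside $\mathcal W\cup\mathcal W'$;*

*(iii) $\Pr(\mathrm{dist}(\theta,\mathcal W')\le\rho\mid\Phi)\le C/M$ for every $\theta$.*

Finding the bottom therefore takes order $M$ deployments. Condition (7) permits $M\rho\lesssim\rho^2\ell$, which is equivalent to $M\lesssim\ell^{p/(p+2)}$.

**Theorem 7.2** (Expected budget). *For $p\ge3$ and $1\le k\le c\,\ell^{p/(p+2)}$,*

$$\mathfrak R_{\rm avg}(T,k)\ge T^{1/2+ck^{-4/p}}.$$

### 7.2 Hard caps

A learner with a constant cap cannot afford any constant probability of missing the optimum. This allows an adversary argument. The adversary moves the bottom by diffeomorphisms of the unexplored region, which create no new stationary points.

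**Theorem 7.3** (Hard cap). *For $p\ge2$, every $k\ge1$, and all $T\ge T_0(k,p,C_0)$,*

$$\mathfrak R_{\rm cap}(T,k)\ge T^{1/2+ck^{-2/(p-1)}}.$$

Together, Theorems 5.3 and 7.2 locate the expected budget needed for $\tilde O(\sqrt T)$ regret between $c\,\ell^{p/(p+2)}$ and $C\ell^{p/(p+2)}(\log\ell)^{1/(p+2)}$. Theorems 5.4 and 7.3 identify the excess exponent under a constant cap up to a factor independent of $k$.

## 8 Conclusion

Under the assumptions of Chen et al. (2026), with $p\ge3$ fixed, the expected number of deployments can be reduced from $T/\log T$ to $(\log T)^{p/(p+2)+o(1)}$ while retaining $\tilde O(\sqrt T)$ regret. The exponent $p/(p+2)$ cannot be improved.

Three gaps remain. Our bounds for expected budgets differ by a factor $\sqrt{\log k}$ in the budget. Under a hard cap, we locate the threshold for $\tilde O(\sqrt T)$ regret only between orders $(\log T)^{p/(p+2)}$ and $(\log T)^{1-1/p}$. Finally, our algorithms pay $\log^5T$ in regret, compared with $\log^2T$ for unrestricted policy gradients.

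## A Evaluation, geometry, and probes

### A.1 Importance weighting over randomized blocks

*Proof of Lemma 4.1.* Put $b=\lceil\log_2T\rceil$ and divide the deployment into blocks of $n_0=\bar sb+1$ steps. In each block, index time from zero and let $U$ be a sum of $b$ fresh independent uniform variables on $\{1,\dots,\bar s\}$. Form

$$X(\vartheta)=R_U\prod_{t=0}^U\frac{\pi_\vartheta(A_t\mid\hat\mu_t)}{\pi_\theta(A_t\mid\hat\mu_t)}.$$

If the block starts at $\mu$, a change of measure shows that its conditional mean is $(Q_\vartheta^b\bar r_\vartheta)(\mu)$. By (1), this is within $C/T$ of $J(\vartheta)$.

Let $r=\|\vartheta-\theta\|\le C_0$. Each ratio has conditional mean one, and its logarithm has magnitude at most $C_0r$. Its conditional second moment is therefore at most $1+(e^{C_0r}-1)^2\le e^{Cr^2}$. Hence $X(\vartheta)$ has conditional second moment at most $e^{C\ell r^2}$.

Split the available blocks into $n_1=\lceil C\ell\rceil$ consecutive groups of equal size, discarding any remainder. If $n<n_0n_1$, use $\hat J_n=0$, which is valid because $e_n\ge1$ for large $C_1$. Otherwise each group has at least $cn/\ell^2$ blocks.

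The conditionally centered block estimates are martingale differences. By Chebyshev's inequality, each group mean has error at most $C\ell e^{C\ell r^2}n^{-1/2}$ with probability at least $3/4$, given the earlier groups. By the Azuma–Hoeffding inequality, the median of the group means exceeds this error with probability at most $e^{-n_1/8}$.

Take a union bound over a $1/T$-net of $\Theta$, which has at most $(CT)^p$ points. Define $\hat J_n(\vartheta)$ as the largest estimate at a net point nearest to $\vartheta$. This function is upper semicontinuous. Since $J$ is Lipschitz, passing to the net changes only the constants. $\square$

### A.2 Local improvement and connectedness

*Proof of Lemma 4.2.* For (i), take $n$ exact Frank–Wolfe steps of size $r/(nC_0)$, with $n$ large. Their total length is at most $r$. Smoothness and Assumption 4 give

$$\Delta(\theta_{i+1})\le(1-\beta r/n)\Delta(\theta_i)+Cr^2/n^2.$$

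Iterate, let $n\to\infty$, and use compactness.

For (ii), let $L_J>0$ be a Lipschitz constant of $\nabla J$. Let $\Pi(\theta)$ be the projection of $\theta+\nabla J(\theta)/L_J$ onto $\Theta$. The map $\Pi$ is continuous. For $u\in[0,1]$, the projection inequality and smoothness give

$$J(\theta+u(\Pi\theta-\theta))\ge J(\theta)+(u-u^2/2)L_J\|\Pi\theta-\theta\|^2.$$

Every limit point of $(\Pi^n\theta)$ is thus a fixed point. At a fixed point, $\mathcal G=0$, and so $\Delta=0$. Therefore $\Delta\circ\Pi^n$ decreases to zero pointwise, and uniformly by Dini's theorem.

Take $x,y\in\{\Delta\le a\}$. For large $n$, the path $\Pi^n([x,y])$ lies in this set. So do the polygonal paths through the iterates from $x$ to $\Pi^nx$ and from $y$ to $\Pi^ny$. $\square$

### A.3 The stopping rule

*Proof of Lemma 4.3.* On $\mathcal E$, Lemma 4.2(i) gives

$$c\,\ell^{-1/2}\Delta(\theta)-4e_n(\ell^{-1/2})\le I_n\le\Delta(\theta).$$

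A probe that lasts $n\ge2$ steps did not stop at step $n-1$. Also $(n-1)e_{n-1}(\ell^{-1/2})\le C\ell\sqrt T\le\mathcal B$. The left inequality then gives $n\Delta(\theta)\le C\sqrt\ell\,\mathcal B$, which is trivial for $n=1$.

At completion, the right inequality gives $n\Delta(\theta)\ge\mathcal B$, so $\Delta(\theta)\ge\mathcal B/T$. It also gives

$$2e_n(r)\le2C_1\ell e^{C_1\ell r^2}\sqrt{\Delta(\theta)/\mathcal B}\le\ell^{-1}e^{-\ell r^2}\sqrt{\epsilon(r)\Delta(\theta)}$$

once $\ell\ge2C_1$. Since $\bar\Delta(\vartheta)\le\Delta(\vartheta)+2e_n(r)$ after the update, (3) follows. $\square$

## B Proofs of the upper bounds

We work on $\mathcal E$. Its complement contributes at most $1/T$ to the expected number of probes and to the expected sum of gaps.

### B.1 Cells and climbs

*Proof of Lemma 5.1.* Put $\Delta^+=\max\{\Delta_Z,\epsilon(r)\}$, and let $x_i=\min_Z\bar\Delta/\Delta^+$ after $i$ probes. For the root, $\epsilon(r)\ge1$, so $x_0\le1$. Otherwise, the parent $Z'$ satisfies (5) by induction, and $\Delta_{Z'}\le\Delta_Z$. This gives

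$$x_0\le2\epsilon(2r)/\epsilon(r)=2e^{3C_2\ell r^2}.$$

The next probed point has gap at most $x_i\Delta^+$ and is within $r$ of all of $Z$. By (3),

$$\bar\Delta\le\Delta+\ell^{-1}e^{-\ell r^2}\sqrt{x_i}\,\Delta^+\quad\text{on }Z.$$

Hence $x_{i+1}\le\max\{2,e^{-\ell r^2}x_i\}$. After $\lceil3C_2\rceil$ probes, $x_i\le2$, and the last probe gives (5). $\square$

*Proof of Lemma 5.2.* A climb probes a point with gap at most $a$. If $a\ge\epsilon(r)$, Lemma 4.2(i) and (3) bound the new value by $(e^{-\beta r}+\ell^{-1})a\le e^{-\beta r/2}a$.

After the cells are resolved, (5) bounds $a$ by $1+2/\ell$ times the right side of (6). If $a<\epsilon(r)$, we are done. Otherwise the climb proves (6), because $e^{-\beta r/2}(1+2/\ell)<1$. $\square$

**The final climbs.** Suppose $a\le\epsilon(2\rho)$ and $r_*$ is dyadic. For each dyadic $r\in[r_*,\rho]$, at most $C\ell r$ completed climbs start with $\epsilon(r)\le a\le\epsilon(2r)$. Indeed, each reduces $\log a$ by $\beta r/2$, and the range of $\log a$ has length $3C_2\ell r^2$. Once $a<\epsilon(r_*)$, the next climb is never completed.

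We use two choices of $r_*$:

- With $r_*=2\rho$, at most one climb follows once $a<\epsilon(2\rho)$.
- With the dyadic $r_*\in[\ell^{-1/2},2\ell^{-1/2})$, at most $C\ell\rho$ climbs follow.

### B.2 Expected budgets

*Proof of Theorem 5.3.* The survey takes at most $Cq\log(1/\rho)$ probes. Let $\Delta_0$ be the smallest $\Delta_Z$ among the sampled cells. There are $n\le C\rho^{-p}$ cells of scale $\rho$. Ranking them by $\Delta_Z$ shows that the expected number with $\Delta_Z<\Delta_0$ is at most

$$\sum_{i=1}^n(1-i/n)^q\le n/q.$$

Write $\epsilon=\epsilon(2\rho)$ and consider a later completed climb that starts with $a\ge\epsilon$. By (6), it probes a cell $Z$ with $\Delta_Z\le a<\Delta_0$. Apply Lemma 4.2(i), with radius $\rho$, at a minimizer of $\Delta$ on $Z$. The improved point is within $2\rho$ of the probe. By (3), the new value of $a$ satisfies

$$a'\le e^{-\beta\rho}\Delta_Z+\ell^{-1}e^{-4\ell\rho^2}\sqrt{\epsilon a}.$$

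If $a'<\Delta_Z$, no later climb visits $Z$. The expected number of such climbs is at most $n/q$.

If $a'\ge\Delta_Z$, then $1-e^{-\beta\rho}\ge1/\ell$ implies

$$\log(a'/\epsilon)\le\tfrac12\log(a/\epsilon)-4\ell\rho^2.$$

Initially $\log(a/\epsilon)\le\ell$, and $a$ never increases. There are thus at most $C\log(1/\rho)$ climbs of this second kind.

Reaching $a<\epsilon$ therefore takes at most $C(\rho^{-p}\log(1/\rho))^{1/2}$ probes in expectation.

For the second claim, choose $r_*\asymp\ell^{-1/2}$ and $\rho\asymp(\ell^{-2}\log\ell)^{1/(p+2)}$. The preceding count and the $C\ell\rho$ final climbs both have the stated order. Apply (4).

For smaller $k$, choose $r_*=2\rho$, with $\rho$ a sufficiently large constant multiple of $(k^{-2}\log2k)^{1/p}$, rounded to a dyadic value. Then $\rho\ge\ell^{-1/2}$, and the expected count is at most $k$. Again apply (4). If this choice exceeds $1/2$, then $k$ is bounded and the claimed regret bound exceeds $T$ for large $C$. $\square$

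### B.3 Hard caps

*Proof of Theorem 5.4.* We claim that, while $a\ge\epsilon(\rho)$, the current cube contains $\{\Delta\le a\}$. This is true at the root. After a survey, (6) shows that the set avoids the bisecting hyperplanes. It is connected by Lemma 4.2(ii), and it contains every maximizer of $\underline J$. It therefore lies in the selected child.

Thus, unless $a<\epsilon(\rho)$ already, the final cube contains an optimal parameter. Its survey gives $a<\epsilon(\rho)$ by (6).

The bisecting hyperplanes of a cube of diameter $d$ meet at most $C(1+d/r)^{p-1}$ cells of scale $r$. Summing over dyadic $d,r\in[\rho,C]$ bounds the number of probes by

$$C\rho^{1-p}+C\log^2(1/\rho)\le C\rho^{1-p}.$$

For the second claim, take $r_*\asymp\ell^{-1/2}$ and $\rho\asymp\ell^{-1/p}$, so that $\rho^{1-p}+\ell\rho\le C\ell^{1-1/p}$. For smaller $k$, take $r_*=2\rho$, with $\rho$ a large multiple of $k^{-1/(p-1)}$. Bounded $k$ is handled as before. In both cases, the cap does not interfere on $\mathcal E$, and (4) applies. $\square$

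## C Smoothing and locality

### C.1 Gradient domination of the averaged objective

*Proof of Lemma 6.1.* Hoeffding's inequality gives

$$\Pr\nolimits_\theta(\|Y-\theta\|>r/2)\le2p\,e^{-r^2L/(8p)}.$$

For small $c_1$, condition (7) makes this probability at most $1/L$ even after multiplication by $CL^2e^{3H}$. It also gives $1/L\le c_1r^2$. Recall that $g\le e^{2H}$ and $\|\nabla g\|\le2e^{3H}$.

*Parameters with $\|\theta-y^*\|\ge4r$.* Take $v$ from (L2). From any point of $B(\theta,r/2)$, moving a distance $r/2$ along $v$ lowers $\Phi$ by at least $c_0r/2$. Since $\Phi\ge0$, we have $\Phi\ge c_0r/2$ on that ball. Hence

$$\bar g(\theta)\ge c_0^2r^2/8.\tag{9}$$

In one coordinate, the derivative of $\mathbb Ef(n)$ for a binomial count is $L\,\mathbb E[f(n'+1)-f(n')]$, where $n'$ has $L-1$ trials. Write this difference as an integral of $\partial_ig$ and return to $L$ trials. This gives

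$$\partial_i\bar g(\theta)=\mathbb E_\theta[\Xi_i\,\partial_ig(Y)],\qquad\Xi_i=\frac1{L+1}\left(\frac{U_i(L-n_i)}{\frac12-\theta_i}+\frac{(1-U_i)n_i}{\frac12+\theta_i}\right).$$

Here $0\le\Xi_i\le4$. On $\|Y-\theta\|\le r$, we have $|\Xi_i-1|\le4(r+1/L)\le8r\le c_0/2$. On this event, (L2) implies

$$-\sum_iv_i\Xi_i\,\partial_ig(Y)\ge\tfrac12c_0\,\chi'(\Phi(Y))\ge c_0\,g(Y).$$

Adding the tail contributions and using (9),

$$-\langle v,\nabla\bar g(\theta)\rangle\ge c_0\bar g(\theta)-2/L\ge c_0\bar g(\theta)/2.$$

Since $\theta+c_0v$ is feasible, $\mathcal G(\theta)\ge c_0^2\gamma\bar g(\theta)/2\ge c_0^2\Delta(\theta)/2$.

*Parameters in $B(y^*,4r)$.* The function $h=g-\|\cdot-y^*\|^2$ vanishes on $B(\theta,4r)$. Second derivatives of the binomial weights are at most $CL^2$ times those weights. The tail bound therefore gives $|\bar h(\theta)|\le1/L$ and $\|\nabla^2\bar h(\theta)\|\le1/L$.

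The quadratic $\mathbb E_\theta\|Y-y^*\|^2$ has Hessian $2L(L-1)(L+1)^{-2}I\succeq I$. Hence $\bar g$ is convex on $B(y^*,4r)$. Also $\bar g(y^*)\le C/L\le c_0^2r^2/16$.

By (9), the global minimum of $\bar g$ lies in this ball, and convexity gives $\Delta\le\mathcal G$ there. The same comparison gives $\Delta\ge\gamma c_0^2r^2/16$ at distance at least $4r$ from $y^*$. $\square$

### C.2 Comparing two runs

*Proof of Lemma 6.2.* Given $n$, the variable $Y$ lies in a cube of diameter at most $\sqrt p/L\le\rho/2$. This cube contains the mean of the last $L$ actions. Before $\sigma$, the two reward means can therefore differ at time $t$ only in two situations:

- Time $t$ is among the first $L$ steps of a deployment. There are at most $L\ell$ such times in expectation.
- We have $\|\sum_{u=t-L}^{t-1}(A_u-\psi_u)\|>L\rho/2$. The summands are martingale differences whose coordinates have range one, so this has probability at most $2pe^{-\rho^2L/(2p)}$.

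All means lie in $[1/4,1/2]$. Each such time contributes at most $C\gamma^2e^{4H}=CT^{-1}e^{\rho^2L/(4p)}$ to the Kullback–Leibler divergence. All other conditional laws agree. The chain rule and Pinsker's inequality give the result. $\square$

## D Proofs of the lower bounds

### D.1 Construction of the valley

*Proof of Proposition 7.1.* Put $w=2^N\rho$, so that $w^{1-p}=M\rho$. Both $w$ and $\rho/w$ tend to zero as $N$ grows. We first fix a small $\eta$ and then take $N$ large. Constants in $O(\eta)$ depend only on $p$. Write $y=(y',y_p)$, and call the direction $e_p$ vertical.

**The guide curve.** There are a number $S\asymp w^{1-p}$ and a smooth unit-speed curve $\Gamma:\mathbb R\to\mathbb R^p$ with these properties:

- $\Gamma(s)=se_p$ for $s\le1/32$, and $\Gamma'(s)=e_p$ for $s\ge S-1/64$.
- $\Gamma([0,S])\subset[-\frac18,\frac18]^p$, and $\Gamma_p'\ge c/S$ everywhere.
- $\|\Gamma''\|\le1/w$, and the normal discs of radius $w$ are disjoint.

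To construct it, take a lattice of mesh $C_3w$ in $[0,\frac18]^{p-1}\times[\frac1{20},\frac1{16}]$. Starting on the vertical axis, traverse it back and forth, finishing each horizontal layer before rising. Attach vertical rays at both ends and round the corners at scale $C_3w$.

The resulting curve has curvature $O(1/(C_3w))$, and its points at parameters $s,s'$ are at distance at least $c\min\{|s-s'|,C_3w\}$. Add a small multiple of $w^{p-1}s$ to the height and reparametrize by arc length. Distances only increase, because the height was already nondecreasing. For a large constant $C_3$, the distance and curvature bounds make the normal discs disjoint.

Let $\tau=\Gamma'$, and let $E(s)$ be the parallel orthonormal normal frame that is standard for $s\le0$. Use coordinates $y=\Gamma(s)+E(s)x$ in the tube $\|x\|<w$. Extend them by $(s,x)=(y_p,y')$ to the half-space $y_p<1/64$. Then

$$\nabla x_i=E_i,\qquad\nabla s=\frac{\tau}{1-\langle\Gamma'',Ex\rangle}.$$

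**The outer function.** Choose $\lambda\asymp S$ such that $\lambda\Gamma_p'\ge1$ and $\lambda\ge2(S+1+\sqrt p)$. With $h(y)=\frac14(w/2-\mathrm{dist}(y,\Gamma))_+$, set

$$\Phi_{\rm out}(y)=2\lambda+\lambda\,\mathrm{median}\{y_p-h,\ \Gamma_p(s),\ y_p+h\}.$$

The median is understood to be $y_p$ where $h=0$. Thus $\lambda\le\Phi_{\rm out}\le3\lambda$.

Call $\{\|x\|\le w/10\}\cup\{y_p<1/64\}$ the *core*. There the median equals $\Gamma_p(s)$, because $|y_p-\Gamma_p(s)|\le h$. The gradient in the core is a positive multiple of $\tau$, of length at least $2/3$. Elsewhere it is either of this form or equal to $\lambda(e_p+\xi)$ with $\|\xi\|\le1/4$.

**The inner function.** Let $\zeta:\mathbb R\to\mathbb R^{p-1}$ be $\eta$-Lipschitz, with $\|\zeta\|\le\eta w$. Suppose that it vanishes for $s\le0$ and is constant for $s\ge S-\rho$. In the core, define

$$z=x-\zeta(s),\qquad d=\sqrt{(s-S)^2+\|z\|^2},\qquad u=\|z\|-\rho-8\sqrt p\,(-s)_+,$$

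$$\Phi_{\rm in}=d+(3\lambda/\rho)\,u_+.$$

The *sleeve* $\{u\le\rho\}$ lies in the core together with its $\rho$-neighborhood. It flares at the bottom, and $u<0$ at every point of $\Theta$ with $y_p\le-1/8$.

Set $\Phi=\min\{\Phi_{\rm in},\Phi_{\rm out}\}$ in the sleeve, and $\Phi=\Phi_{\rm out}$ elsewhere. This function is continuous, since $\Phi_{\rm in}\ge3\lambda$ where $u=\rho$. It takes values in $[0,H]$ with $H=3\lambda$. Its Lipschitz constant is at most $C\lambda/\rho\le e^H$, because $\lambda\ge c\rho^{-1/2}$.

Let $y^*$ be the point with $s=S$ and $z=0$. On $B(y^*,\rho)$, the curve is straight and $\zeta$ is constant, so $\Phi=d=\|y-y^*\|$. This proves (L1) with $r=\eta\rho$.

**Descent directions.** Near the sleeve, define the unit vectors

$$\mathsf n=Ez/\|z\|,\qquad\mathsf e=((s-S)\tau+Ez)/d.$$

They satisfy $\langle\mathsf n,\tau\rangle=0$ and $\langle\mathsf n,\mathsf e\rangle\ge0$. We also have $d\le\lambda/2$ and, almost everywhere,

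$$\nabla d=\mathsf e+O(\eta),\qquad\nabla u=\mathsf n+\alpha\tau,\qquad|\alpha|\le20\sqrt p.$$

On a ball of radius $r$, the vector $\tau$ varies by $O(\eta)$, and $u$ varies by $O(\eta\rho)$. If $\|z\|\ge\rho/2$ at the center, then $\mathsf n$ and $\mathsf e$ also vary by $O(\eta)$. Put $\delta=1/(80\sqrt p)$ and fix $\theta\in\Theta$ with $\|\theta-y^*\|\ge4r$. There are four cases.

1. *The ball $B(\theta,r)$ misses the sleeve.* Take $v\propto-(\tau+e_p)$. Here $\tau$ is evaluated at a point of the ball where $h>0$, and is replaced by $e_p$ if there is none. Since $\tau_p\ge0$, we have $\langle\tau+e_p,\tau\rangle\ge1$ and $\langle\tau+e_p,e_p+\xi\rangle\ge1/2$.

2. *The ball meets the sleeve, and $u(\theta)\ge\rho/12$.* The gradient is either a positive multiple of $\tau$ or $(3\lambda/\rho)(\mathsf n+\alpha\tau+O(\eta))$. Take $v\propto-(\mathsf n+\delta\tau)$. The inner products of $\mathsf n+\delta\tau$ with $\tau$ and with $\mathsf n+\alpha\tau$ are at least $\delta$ and $3/4$.

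3. *We have $-\rho/2\le u(\theta)<\rho/12$.* Then $u\le\rho/6$ on the ball, so $\Phi=\Phi_{\rm in}$. The gradient is either $\mathsf e+O(\eta)$ or $(3\lambda/\rho)(\mathsf n+\alpha\tau+O(\eta))$. Take $v\propto-(\mathsf n+\delta\mathsf e)$. The corresponding inner products are again at least $\delta$ and $3/4$.

4. *We have $u(\theta)<-\rho/2$.* Then $\Phi=d$ on the ball, and $d(\theta)\ge4r$. Take $v=-\mathsf e(\theta)$. On the ball, $\mathsf e$ turns by at most $\arcsin(1/4)+O(\eta)$.

All these gradients have length at least $2/3$. For small $\eta$, each case therefore gives the inequality in (L2) with $c_0=\delta/10$.

It remains to check that $\theta+c_0v\in\Theta$. This is automatic on $[-\frac3{16},\frac3{16}]^p$. Outside that cube, only the two vertical rays of $\Gamma$ matter. In case 1, $v=-e_p$ and $\theta_p>-1/8$. In cases 2–4 near the upper ray, $v_p\le0$ and $\theta$ is far from the side faces.

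In cases 2–4 with $s\le0$, the horizontal part of $v$ is a nonnegative multiple of $-\theta'$. The vertical part points up in cases 3 and 4. It points down in case 2, where $u(\theta)>0$ forces $\theta_p>-1/8$. Hence $\Phi$ is an $(r,H)$-landscape.

**The random path.** For $j=0,\dots,N$, let $\zeta_j$ be piecewise linear with knots $i3^j\rho$, $i\ge0$. Its value at zero is zero. All other knot values are independent and uniform in the centered ball of radius $\eta2^j\rho/6$. Let $\hat s$ be the projection of $s$ onto $[0,S-\rho]$, and set

$$\zeta(s)=\sum_{j=0}^N\zeta_j(\hat s).$$

Its slope is at most $\frac\eta3\sum_j(2/3)^j\le\eta$, and its norm is at most $\eta w$.

Draw $s_0$ independently and uniformly from $[0,S-\rho]$. Obtain $\zeta'$ by redrawing every knot value whose preceding knot is at least $s_0$. Given $s_0$, the two paths are exchangeable, and they agree on $s\le s_0$. Define

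$$\mathcal W=\{s\ge s_0,\ \|x-\zeta(s)\|\le2\rho\},$$

and define $\Phi'$ and $\mathcal W'$ from $\zeta'$. Properties (i) and (ii) follow.

For (iii), condition on the original knot values. A point within $\rho$ of $\mathcal W'$ has coordinates with $\hat s\ge s_0-2\rho$ and $\|x-\zeta'(s)\|\le4\rho$.

If $\hat s-s_0\ge2\cdot3^j\rho$, both level-$j$ knots around $\hat s$ are redrawn. One of them has interpolation weight at least $1/2$. Given $s_0$, the probability that $\|x-\zeta'(s)\|\le4\rho$ is then at most $C2^{-j(p-1)}$.

Use the largest available $j\le N$ and average over $s_0$. Since $S\asymp M\rho$, the total probability is at most

$$\frac CM\Big(1+\sum_{j<N}3^j2^{-j(p-1)}\Big)+C2^{-N(p-1)}\le\frac CM.$$

The series is bounded because $2^{p-1}\ge4$. $\square$

### D.2 Expected budgets

*Proof of Theorem 7.2.* Choose the least admissible $N$ with $M\ge C_4k$, for a large constant $C_4$. Then $\rho\asymp k^{-2/p}$. In the stated range of $k$,

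$$\frac H{\rho^2L}\le\frac{Ck^{(p+2)/p}}\ell,\qquad\rho^2L\ge c\,\ell^{(p-2)/(p+2)}.$$

For a sufficiently small constant in that range, (7) holds with $r=\eta\rho$, and $2H\le\rho^2L/(16p)$. Choose $\gamma$ by (8). Both landscapes give admissible instances, and $\delta_T\to0$.

Fix a learner with expected budget $k$. Let $\sigma$ be the first time at which $\psi_t$ is within $\rho$ of $\mathcal W\cup\mathcal W'$, with $\sigma=T$ if there is none.

Given $\Phi$, the run on $\Phi$ is independent of $\mathcal W'$. By Proposition 7.1(iii), it comes within $\rho$ of $\mathcal W'$ with probability at most $Ck/M$. By exchangeability, the run on $\Phi'$ comes within $\rho$ of $\mathcal W$ with probability at most $Ck/M$.

Apply Lemma 6.2 conditionally on both pairs. In the run on $\Phi$, the event that $\sigma<T$ and $\mathrm{dist}(\psi_\sigma,\mathcal W)\le\rho$ has probability at most $Ck/M+\delta_T$. Therefore

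$$\Pr(\sigma<T)\le2Ck/M+\delta_T\le1/2.$$

When $\sigma=T$, every deployed parameter is at distance more than $\rho\ge4r$ from the bottom. By Lemma 6.1 and (2), the expected regret, averaged over $\Phi$, is at least

$$\tfrac12c_1\gamma r^2T-Ck\ge c\rho^2\sqrt T\,e^{\rho^2L/(16p)}-Ck\ge T^{1/2+ck^{-4/p}}.$$

The last step uses $\log(1/\rho)=O(\log\ell)=o(\rho^2L)$. Some realization of $\Phi$ attains this bound. $\square$

### D.3 Hard caps

*Proof of Theorem 7.3.* Let $N$ be the least integer with $N^{p-1}\ge4p2^pk$. Divide $[-\frac18,\frac18]^p$ into $N^p$ closed tiles, and put $\rho=1/(16N)$. A deployment of $\theta$ *exposes* the at most $2^p$ tiles that meet $B(\theta,\rho)$. A *record* $\omega$ is a sequence of at most $k$ such sets of tiles. The number $n_k$ of records does not depend on $T$.

**A large unexposed region.** Join each ordered pair of tiles by the path that corrects one coordinate at a time. Each tile lies on at most $pN^{p+1}$ of these $N^{2p}$ paths. A record exposes at most $N^{p-1}/(4p)$ tiles, so at least three quarters of the paths avoid it.

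The squared sizes of the face-connected components of unexposed tiles thus sum to at least $\frac34N^{2p}$. One component therefore contains more than half of all tiles. Let $V_\omega$ be the interior of its union. This set is open and connected. It shrinks when the record is extended, since any two such components intersect.

**Moving the bottom.** Choose $y_\omega\in V_\omega$. For the empty record, take $y_\emptyset=0$ and $\Psi_\emptyset=\mathrm{id}$. Suppose $\omega'$ extends $\omega$ by one entry. Choose a diffeomorphism $\varphi$, compactly supported in $V_\omega$, that is the translation taking $y_{\omega'}$ to $y_\omega$ near $y_{\omega'}$. It is obtained by composing small translations, cut off by bump functions, along a path in $V_\omega$. Set $\Psi_{\omega'}=\Psi_\omega\circ\varphi$.

Each $\Psi_\omega$ equals $y-y_\omega$ near $y_\omega$ and is the identity outside the tiled cube. Every extension of $\omega$ gives the same map as $\omega$ outside $V_\omega$.

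The function $\|\Psi_\omega\|$ has a continuous nonzero gradient away from $y_\omega$. Let $\Phi_\omega=\phi(\|\Psi_\omega\|)$, where $\phi(0)=0$ and $\phi$ has slope one on a short initial interval and a large constant slope afterwards. Since there are finitely many records, one choice of $\phi$ gives $\|\nabla\Phi_\omega\|\ge1$ almost everywhere for all of them.

The gradient direction is radial near $y_\omega$ and uniformly continuous away from it. Outside the tiled cube, the descent direction points to the origin. Choosing $v$ as the descent direction at $\theta$ therefore verifies (L2) for small $r$.

All $\Phi_\omega$ are thus $(r,H)$-landscapes, with $r\le\min\{c_1,\rho/4\}$ and $H$ depending only on $k$ and $p$. For large $T$, condition (7) holds. Choose $\gamma$ by (8).

**Fixing one instance.** Consider an auxiliary run that uses $\Phi_{\omega(t)}$ at time $t$, where the record $\omega(t)$ includes the current deployment. Some $\omega$ is the final record with probability at least $1/n_k$.

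Let $\sigma$ be the first time at which $\omega(t)$ is not a prefix of $\omega$, with $\sigma=T$ if there is none. For $t<\sigma$, the ball $B(\psi_t,\rho)$ misses $V_{\omega(t)}$. Hence $\Phi_{\omega(t)}=\Phi_\omega$ on that ball.

By Lemma 6.2, the run on the fixed instance $\Phi_\omega$ has final record $\omega$ with probability at least $1/n_k-\delta_T\ge1/(2n_k)$. On this event, every deployment is at distance more than $\rho$ from $y_\omega$. Lemma 6.1 and (2) give

$$\mathbb E\,\mathrm{Reg}_T\ge\frac{c_1r^2e^{-2H}}{2n_k}\sqrt T\,e^{\rho^2L/(8p)}-Ck.$$

The prefactor is independent of $T$, while $\rho^2\asymp k^{-2/(p-1)}$ and $L\asymp\ell$. The theorem follows for $T\ge T_0(k,p,C_0)$. $\square$
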